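\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\bsa}{\boldsymbol{a}}
\newcommand{\bse}{\boldsymbol{e}}
\newcommand{\bsn}{\boldsymbol{n}}
\newcommand{\bsp}{\boldsymbol{p}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsnu}{\boldsymbol{\nu}}
\newcommand{\bseps}{\boldsymbol{\epsilon}}
\newcommand{\bsom}{\boldsymbol{\omega}}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\vv}{\mathfrak{v}}
\newcommand{\ww}{\mathfrak{w}}
\newcommand{\one}{\mathbf{1}}

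\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\title{Quasi-Monte Carlo methods for non-product distributions\\ via multi-valued inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the transformation of quasi-Monte Carlo point sets into point sets for a probability density on $[0,1]^s$ which is not of product form. For product densities the inversion method preserves the discrepancy. For other densities the classical bound of Hlawka and M\"uck turns a discrepancy $D$ into $D^{1/s}$. We allow each input point to be mapped to at most $\ell$ output points of equal weight, and we determine the best possible exponent of $D$ for every $\ell$. For positive densities of H\"older smoothness $\beta>0$ it is
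\[
\min\left\{1,\ \frac{\lfloor \log_2 \ell\rfloor+1+\beta}{s+\beta}\right\}.
\]
Thus, for $s\ge2$, a change of variables cannot in general preserve the quasi-Monte Carlo rate, and $2^{s-1}$ output points are necessary and sufficient to do so.

With $2^{s-1}$ output points we give an explicit transformation which maps every point set of discrepancy $D$ to one of discrepancy $\mathcal{O}(D\log\log(1/D))$. It uses a bounded number of values of the distribution function per point. Applied to a Sobol sequence, it yields an explicit low-discrepancy sequence for every positive H\"older continuous density. We also show that positivity is needed: if the density may vanish, then no finite number of output points suffices.
\end{abstract}

\noindent\textbf{Keywords:} Weighted integration, quasi-Monte Carlo, discrepancy, inversion method, mixture distributions

\section{Introduction}

We consider the approximation of integrals
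\begin{equation}\label{eq:int}
\int_{[0,1]^s} f(\bsx)\,\pi(\bsx)\rd\bsx
\end{equation}
by equal weight quadrature rules, where $\pi$ is a probability density function (PDF) whose coordinates need not be independent.

Quasi-Monte Carlo (QMC) point sets are constructed for the uniform distribution, and they are adapted to \eqref{eq:int} by a transformation. If $\pi$ is a product of univariate PDFs, then coordinate-wise inversion of the cumulative distribution functions (CDFs) does not increase the star discrepancy. The convergence order $N^{-1}(\log N)^s$ therefore carries over; see \cite{AD15,DP21}. For other densities the usual substitute is the successive inversion of conditional CDFs. Hlawka and M\"uck \cite{HM72} proved, under a Lipschitz condition, that this maps a point set of discrepancy $D$ to one of discrepancy $\mathcal{O}(D^{1/s})$; see also \cite{GC15}. For $s\ge2$ this bound is no better than the Monte Carlo rate, and Aistleitner and Dick \cite[Section~5]{AD15} showed that the method does not preserve the discrepancy. The bounds in \cite{ZD14} for deterministic acceptance-rejection sampling deteriorate with the dimension in a similar way. The known rates for smooth transport maps require additional smoothness of the density and of the integrand, because composition does not respect bounded variation; see \cite{BO16,Liu24} and \cite[Remark~3.11]{KS23}.

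Good point sets do exist. Following Beck \cite{Beck84} and Aistleitner and Dick \cite{AD14}, Aistleitner, Bilyk and Nikolov \cite{ABN18} proved that every probability measure admits $N$ points of star discrepancy $\mathcal{O}(N^{-1}(\log N)^{s-1/2})$. For the worst measure the exponent of the logarithm cannot be smaller than $s-1$ \cite{U26}. The algorithms which reach such bounds, up to logarithmic factors, balance or correct a large sample as a whole; see \cite{ABN18,SV26}. They do not give a formula for the $n$-th point, as the constructions of Halton or Sobol do. The problem of constructing such point sets was raised in \cite{AD15}.

The starting point of the present paper is the work of Cui, Dick and Pillichshammer \cite{CDP23}. They approximate a H\"older continuous density by a mixture of products of hat functions and apply the inversion method to each component. Their method is explicit, but its error bound is proportional to the number of components, which is of order $m^s$ for mesh size $1/m$. This leads to the question of whether some other transformation of ordinary QMC points can retain the rate $N^{-1}$, up to logarithmic factors, for such densities.

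We answer this question. A transformation with $\ell$ \emph{branches} maps each input point to $\ell$ output points of equal weight, so that $\ell=1$ is a change of variables. For positive densities of H\"older smoothness $\beta>0$, the best exponent in an inequality of Hlawka--M\"uck type with at most $\ell$ branches turns out to be
\begin{equation}\label{eq:alpha}
\alpha_\ell:=\min\left\{1,\ \frac{\lfloor\log_2\ell\rfloor+1+\beta}{s+\beta}\right\}.
\end{equation}
The exponent is attained when $\alpha_\ell<1$. It equals $1$ exactly when $\ell\ge2^{s-1}$, and then it is attained up to a doubly logarithmic factor.

The mechanism is easily seen in the plane. The two pairs $\{(x_1,x_2),(x_1',x_2')\}$ and $\{(x_1,x_2'),(x_1',x_2)\}$ have equally many points in an anchored box, unless the corner of the box lies in the rectangle spanned by the four points. If this rectangle is small, then the choice between the two pairs may vary from place to place in an arbitrary way, and each test box notices only the choices made near its corner. Exchanges of this kind are the basic moves for contingency tables \cite{DS98}. Local groups of reflected QMC points were used by Owen \cite{O08} for a different purpose, namely variance reduction.

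In Section~\ref{sec:mix} we turn this observation into a class of distributions, which we call switch distributions, and prove a discrepancy bound for their mixtures. A switch distribution can have arbitrarily many free parameters. With $2^{s-1}$ branches it nevertheless contributes to the bound like a single product distribution.

In Section~\ref{sec:hoelder} we write every positive H\"older continuous density as a mixture of switch distributions and obtain the upper bounds (Theorems~\ref{thm:full} and~\ref{thm:few}). As a consequence we get sequences of star discrepancy $\mathcal{O}(N^{-1}(\log N)^{s+1}\log\log N)$, each point of which is computed from one Sobol point and a bounded number of values of the CDF. To our knowledge these are the first low-discrepancy sequences for this class of densities which are given by an explicit formula. For the hat function approximation of a positive density, the number of components in the error bound of \cite{CDP23} is replaced by $\log\log N$.

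In Section~\ref{sec:lower} we prove the matching lower bounds (Theorem~\ref{thm:lower}). They hold for all measurable transformations and for input points of any dimension, even if the inputs are restricted to nets. The threshold $2^{s-1}$ persists for the mean square error of scrambled $(0,m,d)$-nets. Theorem~\ref{thm:zero} shows that the positivity assumption cannot be dropped.

Throughout, the dimension $s$ is fixed. The constants in the upper bounds grow quickly with $s$, and we make no attempt to optimize them.

\section{Background on QMC methods}

This section fixes the notation and collects the known results which we use. We write $[s]:=\{1,\ldots,s\}$ and $\NN_0:=\NN\cup\{0\}$. The Lebesgue measure is $\lambda$, the fractional part of $x$ is $\{x\}$, and $|\bsn|$ is the sum of the components of $\bsn\in\NN_0^d$. Point sets are counted with multiplicity.

\subsection{Function space setting and discrepancy}

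Let $\beta>0$ and $\rho=\lceil\beta\rceil$. For $g\in C^{\rho-1}([0,1]^s)$ we put
\[
\|g\|_{(\beta)}:=\max\left\{\max_{|\bsn|\le\rho-1}\|\partial^{\bsn}g\|_{L_\infty},\ \max_{|\bsn|=\rho-1}\ \sup_{\bsx\ne\bsy}\frac{|\partial^{\bsn}g(\bsx)-\partial^{\bsn}g(\bsy)|}{\|\bsx-\bsy\|_\infty^{\beta-\rho+1}}\right\}.
\]
Let $\cH_\beta$ be the set of PDFs $\pi$ on $[0,1]^s$ with $\inf\pi>0$ and
\[
\Lambda_\beta(\pi):=\frac{\|\pi\|_{(\beta)}}{\inf\pi}<\infty.
\]

By an interval we mean a set $[a,a')$, and a \emph{box} is a product of intervals. For a point set $\cP$ of $N$ points in $[0,1)^d$ and a bounded Borel function $U$ let
\[
e(U;\cP):=\frac1N\sum_{\bsy\in\cP}U(\bsy)-\int_{[0,1)^d}U(\bsy)\rd\bsy .
\]
The \emph{discrepancy} of $\cP$ is $D(\cP):=\sup_R|e(\one_R;\cP)|$, where $R$ runs over all boxes in $[0,1)^d$. We always have $1/N\le D(\cP)\le1$. Let $\|U\|_\square$ be the infimum of $\sum_R|c_R|$ over all representations of $U$ as a finite sum $\sum_Rc_R\one_R$ with boxes $R$. Since an intersection of boxes is a box, we have
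\begin{equation}\label{eq:boxnorm}
\|UV\|_\square\le\|U\|_\square\|V\|_\square,\qquad\mbox{and clearly}\qquad |e(U;\cP)|\le\|U\|_\square\,D(\cP).
\end{equation}

The \emph{star discrepancy} of a set $\cX$ of $N$ points in $\RR^s$ with respect to a PDF $\pi$ is
\[
D^*(\cX;\pi):=\sup_{\bsa\in\RR^s}\left|\frac1N\#\{\bsx\in\cX:\bsx<\bsa\}-\int_{\bsx<\bsa}\pi(\bsx)\rd\bsx\right|,
\]
where inequalities between vectors hold in every component. For $\cX$ and $\pi$ on $[0,1]^s$, the Koksma--Hlawka inequality for general measures (\cite{G02}, \cite[Theorem~1]{AD15}) states that
\begin{equation}\label{eq:KH}
\left|\int_{[0,1]^s}f(\bsx)\pi(\bsx)\rd\bsx-\frac1N\sum_{\bsx\in\cX}f(\bsx)\right|\le V_{\rm HK}(f)\,D^*(\cX;\pi)
\end{equation}
for measurable $f$, where $V_{\rm HK}$ is the variation in the sense of Hardy and Krause. This variation is finite, for instance, if $f$ has continuous mixed partial derivatives of order up to one in each variable.

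\subsection{Nets and sequences}

Let $b\ge2$ be an integer. An \emph{elementary box} of shape $\bsn\in\NN_0^d$ in base $b$ is a subset of $[0,1)^d$ of the form $\prod_{j=1}^d[i_jb^{-n_j},(i_j+1)b^{-n_j})$ with integers $i_j$.

\begin{definition}
Let $0\le t\le m$. A set of $b^m$ points in $[0,1)^d$ is a \emph{$(t,m,d)$-net in base $b$} if every elementary box of volume $b^{t-m}$ contains exactly $b^t$ of them.
\end{definition}

We use the following facts; see \cite{DP10,N92}. A $(t,m,d)$-net is also a $(t',m,d)$-net for $t\le t'\le m$, and its discrepancy is $\mathcal{O}(m^{d-1}b^{-m})$ for fixed $b,t,d$. The first $N\ge2$ points of a $d$-dimensional Sobol sequence have discrepancy $\mathcal{O}(N^{-1}(\log N)^d)$. There is a number $t_d$ such that, for every $m\ge t_d$, its first $2^m$ points form a $(t_d,m,d)$-net in base $2$. For primes $b\ge d$ there are $(0,m,d)$-nets in base $b$ for all $m$.

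Owen's nested uniform scrambling turns a net into a random point set. Each of its points is uniformly distributed, and almost surely it is a net with the same parameters. Let $E_{j,n}$ be the operator which averages a function in the $j$-th variable over the intervals $[ib^{-n},(i+1)b^{-n})$. Put $E_{j,-1}:=0$ and $H_{\bsn}:=\prod_{j=1}^d(E_{j,n_j}-E_{j,n_j-1})$. Then $U=\sum_{\bsn}H_{\bsn}U$ is an orthogonal decomposition in $L_2$. For a scrambled $(0,m,d)$-net $\cP_m$, Owen \cite{O97} showed that $\EE\,e(U;\cP_m)^2=b^{-m}\sum_{\bsn\ne\boldsymbol0}\Gamma_{\bsn}\|H_{\bsn}U\|_{L_2}^2$, where all $\Gamma_{\bsn}$ are non-negative and $\Gamma_{\bsn}=1$ whenever $\sum_j\max\{n_j-1,0\}\ge m$. In particular,
\begin{equation}\label{eq:owen}
\EE\,e(U;\cP_m)^2\ge b^{-m}\sum_{|\bsn|\ge m+d}\|H_{\bsn}U\|_{L_2}^2 .
\end{equation}

\subsection{Transformations with several branches}

\begin{definition}
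A \emph{transformation for $\pi$ with $\ell$ branches} is a tuple $T=(T_1,\ldots,T_\ell)$ of Borel maps $T_i:[0,1)^d\to\RR^s$, for some $d\in\NN$, such that
\[
\frac1\ell\sum_{i=1}^\ell\lambda(T_i^{-1}(A))=\int_A\pi(\bsx)\rd\bsx\quad\mbox{for all Borel sets }A.
\]
For a point set $\cP$ in $[0,1)^d$, the point set $T(\cP)$ consists of all $T_i(\bsy)$ with $\bsy\in\cP$ and $i\in[\ell]$.
\end{definition}

The transformation depends on $\pi$, but neither on $\cP$ nor on the number of points. Its \emph{counting functions} are $U_{\bsa}(\bsy):=\#\{i\in[\ell]:T_i(\bsy)<\bsa\}$ for $\bsa\in\RR^s$. They satisfy
\begin{equation}\label{eq:count}
D^*(T(\cP);\pi)=\frac1\ell\sup_{\bsa}|e(U_{\bsa};\cP)| .
\end{equation}

\section{Quasi-Monte Carlo sampling of mixtures of switch distributions}\label{sec:mix}

For $K\in\NN$ we call the intervals $[i/K,(i+1)/K)$, $0\le i<K$, the \emph{$K$-cells}.

\begin{definition}
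Two maps $S^+,S^-:[0,1)\to[0,1)$ form a \emph{$K$-pair} if, for every $a\in[0,1]$, the sets $I^\pm(a):=\{y:S^\pm(y)<a\}$ have the following properties:
\begin{itemize}
\item each of them is a union of at most two intervals, and $\lambda(I^+(a))+\lambda(I^-(a))=2a$;
\item their symmetric difference is covered by at most three $K$-cells.
\end{itemize}
\end{definition}

We need two examples. The \emph{shift pair} is $S^+(y)=y$ and $S^-(y)=\{y+1/K\}$. Here the symmetric difference lies in $[-1/K,0)\cup[a-1/K,a)$ modulo one.

For the second example let $\psi:[0,1)\to[-\frac12,\frac12]$ have integral zero, and let $\Phi^\pm$ be the CDFs of the densities $1\pm\psi(\{Kx\})$. The \emph{inversion pair} is $S^\pm=(\Phi^\pm)^{-1}$. Here $I^\pm(a)=[0,\Phi^\pm(a))$. Both $\Phi^+$ and $\Phi^-$ map every $K$-cell onto itself, so that the symmetric difference lies in one cell.

Now let $\emptyset\ne\uu\subseteq[s]$, and let a $K_j$-pair $S_j^\pm$ be given for each $j\in\uu$. Put $K_j=1$ for $j\notin\uu$. The \emph{grid cells} are the boxes whose $j$-th side is a $K_j$-cell for every $j\in[s]$. For $\bseps\in\{\pm1\}^{\uu}$ let $S^{\bseps}$ be the map on $[0,1)^s$ which applies $S_j^{\epsilon_j}$ to the coordinates $j\in\uu$ and fixes the others. We write $\chi(\bseps)$ for the product of the entries of a sign vector $\bseps$, the empty product being $1$.

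\begin{definition}
Let $\theta:[0,1)^s\to[-1,1]$ be constant on each grid cell. Draw $\bsy$ uniformly from $[0,1)^s$, and then draw $\bseps\in\{\pm1\}^{\uu}$ with probability $2^{-|\uu|}(1+\chi(\bseps)\theta(\bsy))$. The law of $S^{\bseps}(\bsy)$ is called a \emph{switch distribution}. We use the same name for its image under a map $\bsx\mapsto\bsx_0+h\bsx$ with $\bsx_0\in\RR^s$ and $h>0$.
\end{definition}

If all pairs are shift pairs, then the density of the switch distribution on $[0,1)^s$ is
\begin{equation}\label{eq:shift}
1+2^{-|\uu|}\Big(\prod_{j\in\uu}\nabla_j\Big)\theta,\qquad\mbox{where}\quad\nabla_j\theta(\bsx):=\theta(\bsx)-\theta(\bsx-\bse_j/K_j).
\end{equation}
Here $\bse_j$ is the $j$-th unit vector and arguments are taken modulo one. If all pairs are inversion pairs, with functions $\psi_j$, then every $S^{\bseps}$ preserves the grid cells, and the density is
\begin{equation}\label{eq:inv}
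2^{-|\uu|}\sum_{\bseps}(1+\chi(\bseps)\theta(\bsx))\prod_{j\in\uu}\big(1+\epsilon_j\psi_j(\{K_jx_j\})\big)=1+\theta(\bsx)\prod_{j\in\uu}\psi_j(\{K_jx_j\}).
\end{equation}
For a single grid cell, \eqref{eq:inv} is the kind of representation known for Farlie--Gumbel--Morgenstern copulas \cite{BCM22}. The choice $\theta=0$ gives the uniform distribution.

Fix $k\in[s]$. We construct a transformation with $2^{k-1}$ branches for a switch distribution. Let $\ww$ consist of $\min\{k,|\uu|\}$ elements of $\uu$ for which $K_j$ is largest, and put
\[
\vv:=\uu\setminus\ww,\qquad A:=\prod_{j\in\vv}K_j,\qquad B:=\prod_{j\in\ww}K_j .
\]
Thus $B$ is the product of the $k$ largest of the numbers $K_1,\ldots,K_s$, and $A$ is the product of the others. Divide $[0,1)$ into $2^{|\vv|}$ intervals of equal length, labelled by the vectors $\bseps_\vv\in\{\pm1\}^\vv$. An input $(\bsy,z)\in[0,1)^s\times[0,1)$ is processed as follows.
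\begin{enumerate}
\item Let $\bseps_\vv$ be the label of the interval which contains $z$.
\item Cut this interval into a left part of relative length $\frac12(1+\chi(\bseps_\vv)\theta(\bsy))$ and a right part. Put $\sigma=1$ if $z$ lies in the left part, and $\sigma=-1$ otherwise.
\item Output the $2^{|\ww|-1}$ points $S^{(\bseps_\ww,\bseps_\vv)}(\bsy)$ with $\bseps_\ww\in\{\pm1\}^\ww$ and $\chi(\bseps_\ww)=\sigma$, in a fixed order, each of them $2^{k-|\ww|}$ times. Apply the map $\bsx\mapsto\bsx_0+h\bsx$ if there is one.
\end{enumerate}
For fixed $\bsy$, a given $\bseps\in\{\pm1\}^\uu$ is used for a set of $z$ of measure $2^{-|\vv|-1}(1+\chi(\bseps)\theta(\bsy))$. It then makes up the fraction $2^{1-|\ww|}$ of the output. The product of these two numbers is $2^{-|\uu|}(1+\chi(\bseps)\theta(\bsy))$, so we have obtained a transformation for the switch distribution.

Next consider a finite or countable mixture
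\begin{equation}\label{eq:mix}
\pi=\sum_{i\ge1}c_i\varphi_i,\qquad c_1\ge c_2\ge\cdots>0,\qquad\sum_{i\ge1}c_i=1,
\end{equation}
where $\varphi_i$ is the density of a switch distribution with transformation $T^{(i)}$ and numbers $A_i,B_i$. Put $z_0:=0$ and $z_i:=c_1+\cdots+c_i$. Then
\begin{equation}\label{eq:T}
T(\bsy,z):=T^{(i)}\Big(\bsy,\frac{z-z_{i-1}}{c_i}\Big)\quad\mbox{for }z\in[z_{i-1},z_i)
\end{equation}
is a transformation for $\pi$ on $[0,1)^{s+1}$ with $2^{k-1}$ branches. The following bound is the counterpart of \cite[Theorem~1]{CDP23}.

\begin{theorem}\label{thm:mix}
Let $\pi$ and $T$ be given by \eqref{eq:mix} and \eqref{eq:T}. Let $\cP$ be any point set in $[0,1)^{s+1}$ and let $D=D(\cP)$. Then, for every $r\in\NN$ not exceeding the number of components,
\[
D^*(T(\cP);\pi)\le C_s\left(rD+\sum_{i>r}c_i+\sum_{i\le r}\min\Big\{A_iD,\frac{c_i}{B_i}\Big\}\right),
\]
where $C_s$ depends only on $s$.
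\end{theorem}

\begin{remark}\label{rem:mix}
For $k=s$ we have $A_i=1$, so that the last sum is at most $rD$. The bound is then independent of the grids and of the functions $\theta$. Note also that, as the weights decrease, $\sum_{i>r}c_i$ is at most the total weight outside any chosen set of $r$ components.
\end{remark}

The proof of Theorem~\ref{thm:mix} rests on the following description of the counting functions of one component.

\begin{proposition}\label{prop:switch}
Every counting function of the above transformation for a switch distribution can be written as $U_{\bsa}=2^{k-1}(U'+U'')$ with
\[
\|U'\|_\square\le4^s,\qquad\|U''\|_\square\le2\cdot12^sA,\qquad|U''|\le\one_W,
\]
where $W$ is a disjoint union of at most $3^s$ boxes of volume $1/B$.
\end{proposition}

\begin{proof}
After undoing the map $\bsx\mapsto\bsx_0+h\bsx$ we may assume that $\bsa\in[0,1]^s$. Write $I_j^\pm=I_j^\pm(a_j)$, and put
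\[
\mu_j:=\frac{\one_{I_j^+}+\one_{I_j^-}}2,\qquad\zeta_j:=\frac{\one_{I_j^+}-\one_{I_j^-}}2,\qquad G(\bsy,z):=\prod_{j\in\vv}\one_{I_j^{\epsilon_j}}(y_j)\prod_{j\notin\uu}\one_{[0,a_j)}(y_j),
\]
where $\bseps_\vv$ is determined by $z$. The condition $\chi(\bseps_\ww)=\sigma$ has the indicator $\frac12(1+\sigma\chi(\bseps_\ww))$. Hence
\begin{align*}
2^{1-k}U_{\bsa}(\bsy,z)&=G(\bsy,z)\,2^{-|\ww|}\sum_{\bseps_\ww}(1+\sigma\chi(\bseps_\ww))\prod_{j\in\ww}\one_{I_j^{\epsilon_j}}(y_j)\\
&=G(\bsy,z)\prod_{j\in\ww}\mu_j(y_j)+\sigma(\bsy,z)\,G(\bsy,z)\prod_{j\in\ww}\zeta_j(y_j)=:U'+U''.
\end{align*}
We have $\|G\|_\square\le4^{|\vv|}$ and $\|\mu_j\|_\square,\|\zeta_j\|_\square\le2$. By \eqref{eq:boxnorm}, both $U'$ and $G\prod_{j\in\ww}\zeta_j$ have $\square$-norm at most $4^s$.

The function $\zeta_j$ vanishes outside a union $W_j$ of at most three $K_j$-cells. The set $W:=\{(\bsy,z):y_j\in W_j\mbox{ for all }j\in\ww\}$ has the stated form, and $|U''|\le\one_W$. Moreover, $W$ lies above at most $3^{|\ww|}A$ grid cells. The part above one grid cell splits into $2^{|\vv|+1}$ boxes on which $\sigma$ is constant. Thus $\|\sigma\one_W\|_\square\le2\cdot3^sA$, and the bound for $\|U''\|_\square$ follows from \eqref{eq:boxnorm}.
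\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Fix $\bsa$ and let $U=2^{1-k}U_{\bsa}$, where $U_{\bsa}$ is the counting function of $T$. We split $U$ according to the value of $z$. The part with $z\ge z_r$ lies between $0$ and the indicator of a box of volume $1-z_r$. Its error is therefore at most $\sum_{i>r}c_i+D$ in absolute value.

For $i\le r$, Proposition~\ref{prop:switch} and a rescaling of $z$ show that the part with $z\in[z_{i-1},z_i)$ equals $U_i'+U_i''$, with the same bounds on the $\square$-norms. Further, $|U_i''|$ is bounded by the indicator of a disjoint union of at most $3^s$ boxes of volume $c_i/B_i$. Consequently
\[
|e(U_i';\cP)|\le4^sD\quad\mbox{and}\quad|e(U_i'';\cP)|\le\min\Big\{2\cdot12^sA_iD,\ 3^s\Big(\frac{2c_i}{B_i}+D\Big)\Big\}.
\]
Summing over $i\le r$ and using \eqref{eq:count} gives the result.
\end{proof}

\section{Quasi-Monte Carlo sampling of positive H\"older continuous target densities}\label{sec:hoelder}

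In this section we represent the densities in $\cH_\beta$ exactly in the form \eqref{eq:mix}. We begin by reducing the problem to densities which are close to a constant.

\begin{lemma}\label{lem:local}
Let $\pi\in\cH_\beta$ and $\eta>0$. Let $K_0$ be the least positive integer with $s\Lambda_\beta(\pi)K_0^{-\min\{\beta,1\}}\le\eta$. Then $\pi$ is a mixture of $K_0^s$ densities, each of which is the image under a map $\bsx\mapsto\bsx_0+\bsx/K_0$ of a PDF $1+g$ on $[0,1)^s$ with $\|g\|_{(\beta)}\le\eta$.
\end{lemma}

\begin{proof}
Divide $[0,1)^s$ into cubes of side length $h=1/K_0$. For the cube $\bsx_0+h[0,1)^s$ let $\pi_0\ge\inf\pi$ be the mean value of $\pi$ on it, and put $g(\bsx)=\pi(\bsx_0+h\bsx)/\pi_0-1$. The oscillation of $\pi$ on the cube is at most $s\|\pi\|_{(\beta)}h^{\min\{\beta,1\}}$, so that $\|g\|_{L_\infty}\le\eta$. In every other term of the norm, the rescaling produces a factor of at most $h^{\min\{\beta,1\}}$.
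\end{proof}

\subsection{Mixtures with doubly exponentially decreasing weights}

For $k=s$ only the number of significant components matters. Shift pairs allow a whole range of scales to be put into one component.

\begin{lemma}\label{lem:shift}
Let $\beta\in(0,1]$, $q=\lceil4s/\beta\rceil$ and $\eta=(16(q+1))^{-s}$. Let $1+g$ be a PDF on $[0,1)^s$ with $\|g\|_{(\beta)}\le\eta$. Then $1+g$ is a mixture of the uniform density and of switch densities $\varphi_{n,\bsp}$, where $n\in\NN_0$ and $\bsp\in\{0,\ldots,q\}^s\setminus\{\boldsymbol0\}$. The weight of $\varphi_{n,\bsp}$ is $w_n:=(q+1)^{-s}2^{-2^n}$.
\end{lemma}

\begin{proof}
We use the averaging operators in base $2$ and write $E_L:=\prod_{j=1}^sE_{j,L}$. Put $g_0:=E_qg$ and $g_n:=E_{q2^n}g-E_{q2^{n-1}}g$ for $n\ge1$. Then $g=\sum_ng_n$ uniformly, and every $g_n$ has integral zero. We have $\|g_0\|_{L_\infty}\le\eta$. For $n\ge1$ the H\"older condition gives $\|g_n\|_{L_\infty}\le\eta2^{-\beta q2^{n-1}}$. With $\kappa=2^n$ it follows that
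\[
\|g_n\|_{L_\infty}\le4^s\eta\,4^{-s\kappa}\quad\mbox{for all }n\in\NN_0.
\]

Fix $n$. For $\bsp\in\{0,\ldots,q\}^s$ let $\uu=\{j:p_j\ne0\}$, $K_j=2^{p_j\kappa}$ and
\begin{equation}\label{eq:gnp}
g_{n,\bsp}:=\prod_{j\in\uu}\big(E_{j,p_j\kappa}-E_{j,(p_j-1)\kappa}\big)\prod_{j\notin\uu}E_{j,0}\ g_n .
\end{equation}
The sum over all $\bsp$ telescopes to $E_{q\kappa}g_n=g_n$. Also $g_{n,\boldsymbol0}=0$ and $\|g_{n,\bsp}\|_{L_\infty}\le2^s\|g_n\|_{L_\infty}$. The function $g_{n,\bsp}$ is constant on the grid cells. For $j\in\uu$, group the $K_j$-cells into consecutive blocks of $2^\kappa$ cells. The values of $g_{n,\bsp}$ sum to zero over each block in direction $j$, when the other coordinates are fixed.

For $\bsp\ne\boldsymbol0$ let $G_{n,\bsp}$ be the cumulative sum of $g_{n,\bsp}$. That is, its value on a grid cell is the sum of the values of $g_{n,\bsp}$ on all grid cells whose index is component-wise at most that of the given cell. Complete blocks contribute zero, and this has two consequences. First, $G_{n,\bsp}$ vanishes on the last layer of cells in each direction $j\in\uu$. Hence $(\prod_{j\in\uu}\nabla_j)G_{n,\bsp}=g_{n,\bsp}$, with arguments taken modulo one. Second, each value of $G_{n,\bsp}$ is a sum of at most $2^{s\kappa}$ values of $g_{n,\bsp}$. Hence
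\[
2^{|\uu|}\|G_{n,\bsp}\|_{L_\infty}\le2^s\cdot2^{s\kappa}\cdot2^s\cdot4^s\eta\,4^{-s\kappa}=(q+1)^{-s}2^{-s\kappa}\le w_n .
\]
By \eqref{eq:shift} with $\theta=2^{|\uu|}G_{n,\bsp}/w_n$, the function $\varphi_{n,\bsp}:=1+g_{n,\bsp}/w_n$ is a switch density. The total weight $w:=\sum_{n,\bsp}w_n$ is less than $\sum_{n\ge0}2^{-2^n}<1$, and $1+g=(1-w)+\sum_{n,\bsp}w_n\varphi_{n,\bsp}$.
\end{proof}

\subsection{Quasi-Monte Carlo sampling with $2^{s-1}$ branches}

We now come to the main upper bound.

\begin{theorem}\label{thm:full}
Let $\beta>0$ and $\pi\in\cH_\beta$. There is a transformation $T$ for $\pi$ of the form \eqref{eq:T}, with $2^{s-1}$ branches, such that every point set $\cP$ in $[0,1)^{s+1}$ satisfies
\[
D^*(T(\cP);\pi)\le C\,D(\cP)\log\log\frac{16}{D(\cP)} .
\]
The constant $C$ depends only on $s$, $\beta$ and an upper bound for $\Lambda_\beta(\pi)$.
\end{theorem}

\begin{proof}
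We may assume that $\beta\le1$, since $\Lambda_1(\pi)\le s\Lambda_\beta(\pi)$ for $\beta>1$. Lemmas~\ref{lem:local} and~\ref{lem:shift} give a representation \eqref{eq:mix}. Let $T$ be the transformation \eqref{eq:T} with $k=s$. Given $D=D(\cP)$, put $n_0=\lceil\log_2\log_2(2/D)\rceil$. In each of the $K_0^s$ cubes choose the uniform component and the components with $n\le n_0$. These are $r\le K_0^s(q+1)^s(n_0+1)$ components. The others have total weight at most $\sum_{n>n_0}2^{-2^n}\le2^{-2^{n_0}}\le D$. Theorem~\ref{thm:mix} and Remark~\ref{rem:mix} yield $D^*(T(\cP);\pi)\le C_s(2r+1)D$.
\end{proof}

\begin{remark}\label{rem:cost}
The transformation is explicit. The weights $c_i$ are known multiples of the masses of the $K_0^s$ cubes. Once the interval $[z_{i-1},z_i)$ containing $z$ has been found, $T(\bsy,z)$ requires a single value of $G_{n,\bsp}$. This value is $\prod_jK_j$ times the integral of $g_{n,\bsp}$ over a box anchored at the origin. By \eqref{eq:gnp}, $g_{n,\bsp}$ is a signed sum of at most $2^{s+1}$ functions of the form $\prod_jE_{j,L_j}g$. The anchored integrals of such a function are the hat function interpolant of the anchored integrals of $g$. Hence one evaluation of $T$ uses $\mathcal{O}(8^s)$ values of the CDF of $\pi$, however many points are generated, and no equation has to be solved. We do not know whether the factor $\log\log(16/D(\cP))$ can be removed.
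\end{remark}

\begin{corollary}\label{cor:seq}
Let $\pi$ and $T$ be as in Theorem~\ref{thm:full}, let $\ell=2^{s-1}$, and let $(\bsy_n)_{n\ge0}$ be a fixed Sobol sequence in dimension $s+1$. Define $\bsx_{\ell n+i-1}:=T_i(\bsy_n)$ for $n\in\NN_0$ and $i\in[\ell]$. Then for all $N\ge3$,
\[
D^*(\{\bsx_0,\ldots,\bsx_{N-1}\};\pi)\le C\,\frac{(\log N)^{s+1}\log\log N}{N},
\]
with $C$ depending on $\pi$ only through $\beta$ and an upper bound for $\Lambda_\beta(\pi)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:full} to the first $\lfloor N/\ell\rfloor$ Sobol points. The remaining points, of which there are fewer than $\ell$, change the star discrepancy by at most $\ell/N$.
\end{proof}

If $N/\ell$ is a power of $2$, then the input is a net, and the exponent $s+1$ can be replaced by $s$.

\subsection{Hat function approximations and unbounded domains}

In \cite{CDP23} only point values of a constant multiple of $\pi$ are available. Let $\varphi_m$ be the tensor product hat function interpolant of $\pi$ on the grid $\{0,1/m,\ldots,1\}^s$, and let $\overline\varphi_m$ be its normalization to a PDF. The function $\overline\varphi_m$ is unaffected by the unknown constant. After the cumulative sums of the grid values have been tabulated, each value of its CDF takes a number of operations which depends only on $s$.

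\begin{corollary}\label{cor:hat}
Let $\beta\in(0,1]$, $\pi\in\cH_\beta$ and $m\in\NN$. Let $(\bsx_n)_{n\ge0}$ be the sequence from Corollary~\ref{cor:seq} for the density $\overline\varphi_m$. Then for all $N\ge3$ and all measurable $f$ of bounded variation,
\[
\left|\int_{[0,1]^s}f(\bsx)\pi(\bsx)\rd\bsx-\frac1N\sum_{n=0}^{N-1}f(\bsx_n)\right|\le C\,V_{\rm HK}(f)\left(\frac1{m^\beta}+\frac{(\log N)^{s+1}\log\log N}{N}\right),
\]
where $C$ is independent of $m$, $N$ and $f$.
\end{corollary}

\begin{proof}
Let $L=\|\pi\|_{(\beta)}$. Each value of $\varphi_m$ is a convex combination of the values of $\pi$ at the neighbouring grid points. Hence $\inf\pi\le\varphi_m\le L$ and $|\pi-\varphi_m|\le Lm^{-\beta}$, which gives $\|\pi-\overline\varphi_m\|_{L_1}\le2Lm^{-\beta}$ (as in \cite[Lemmas~1 and~2]{CDP23}). The first order partial derivatives of $\varphi_m$ are bounded by $Lm^{1-\beta}$. With $\delta=\|\bsx-\bsy\|_\infty$, the difference $|\varphi_m(\bsx)-\varphi_m(\bsy)|$ is therefore at most $sL\delta^\beta$ if $\delta\le1/m$, and at most $L\delta^\beta+2Lm^{-\beta}\le3L\delta^\beta$ otherwise. Thus $\Lambda_\beta(\overline\varphi_m)\le\max\{s,3\}\Lambda_\beta(\pi)$ for all $m$. Now use Corollary~\ref{cor:seq}, the inequality $D^*(\cX;\pi)\le D^*(\cX;\overline\varphi_m)+\|\pi-\overline\varphi_m\|_{L_1}$, and \eqref{eq:KH}.
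\end{proof}

For these densities, the bound in \cite[Theorem~2]{CDP23} has a factor of order at least $\min\{N,m^s\}$ in place of $\log\log N$. In Corollary~\ref{cor:hat} the approximation of the density can be refined at no cost in evaluations of the integrand.

The construction also applies on $\RR^s$. The next result covers, for example, all finite mixtures of non-degenerate Gaussian distributions.

\begin{corollary}
Let $\pi$ be a positive and continuously differentiable PDF on $\RR^s$. Assume that there is a $\Lambda\ge1$ such that
\[
\|\nabla\log\pi(\bsx)\|_1\le\Lambda(1+\|\bsx\|_\infty)^\Lambda\quad\mbox{and}\quad\int_{\|\bsx\|_\infty>R}\pi(\bsx)\rd\bsx\le\Lambda\exp(-R^{1/\Lambda})
\]
for all $\bsx\in\RR^s$ and $R\ge1$. Then there are a transformation $T$ for $\pi$ with $2^{s-1}$ branches and a constant $C=C(s,\Lambda)$ such that $D^*(T(\cP);\pi)\le C\,D(\cP)(\log(16/D(\cP)))^C$ for all point sets $\cP$ in $[0,1)^{s+1}$.
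\end{corollary}

\begin{proof}
Let $\eta$ be as in Lemma~\ref{lem:shift} with $\beta=1$. Suppose that $\|\nabla\log\pi\|_1\le M$ on a cube of side length $h\le\eta/(3M)$. Then the function $g$ from the proof of Lemma~\ref{lem:local} satisfies $\|g\|_{(1)}\le hM\mathrm{e}^{hM}\le\eta$. By subdividing the integer translates of $[0,1)^s$ we partition $\RR^s$ into such cubes, of which $\mathcal{O}(R^{s(1+\Lambda)})$ meet $[-R,R]^s$. Applying Lemma~\ref{lem:shift} on every cube gives a representation \eqref{eq:mix}, and we take $k=s$. Given $D=D(\cP)$, let $R=(\log(16\Lambda/D))^\Lambda$. In each cube meeting $[-R,R]^s$ choose the same components as in the proof of Theorem~\ref{thm:full}. All other components have total weight at most $2D$, and Theorem~\ref{thm:mix} gives the claim.
\end{proof}

\subsection{Quasi-Monte Carlo sampling with fewer branches}

For $k<s$ the grids enter the bound of Theorem~\ref{thm:mix}, and higher smoothness becomes useful. We exploit it by means of inversion pairs and Alpert's piecewise polynomial wavelets \cite{A93}.

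\begin{lemma}\label{lem:wave}
For every $\beta>0$ there is an $\eta=\eta(s,\beta)>0$ with the following property. Every PDF $1+g$ on $[0,1)^s$ with $\|g\|_{(\beta)}\le\eta$ is a mixture of the uniform density and of switch densities, each of which has a level $\bsnu\in\NN_0^s$. There are at most $(2\lceil\beta\rceil)^s$ components of level $\bsnu$. They have $K_j=2^{\nu_j}$ and weight at most $2^{-\beta\|\bsnu\|_\infty}$.
\end{lemma}

\begin{proof}
Let $\rho=\lceil\beta\rceil$. Let $V_0$ be the space of polynomials of degree less than $\rho$ on $[0,1)$, and let $V_1$ be the space of functions which are such polynomials on each half of $[0,1)$. Choose $\rho-1$ functions which together with the constant $1$ form an orthogonal basis of $V_0$. Choose $\rho$ functions, the wavelets, which form an orthogonal basis of the orthogonal complement of $V_0$ in $V_1$. These $2\rho-1$ functions have integral zero, and we scale them to have supremum norm $\frac12$. The basis of $V_0$ and the copies of the wavelets on all $2^\nu$-cells, $\nu\ge0$, form an orthogonal basis of $L_2([0,1))$.

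Expand $g$ in the tensor product basis. The constant term vanishes. Collect those terms which differ only by a translation of their supports. Each group has the form $\vartheta\Psi$, where
\[
\Psi(\bsx)=\prod_{j\in\uu}\psi_j(\{2^{\nu_j}x_j\}),\qquad\emptyset\ne\uu\subseteq[s],
\]
and we put $\nu_j=0$ for $j\notin\uu$. Each $\psi_j$ is one of the $2\rho-1$ functions, and it is a wavelet if $\nu_j\ge1$. On a grid cell $R$ the function $\vartheta$ has the constant value $\int_Rg\Psi/\int_R\Psi^2$. There are at most $(2\rho)^s$ groups for each $\bsnu$.

We claim that $|\vartheta|\le C_1\eta2^{-\beta\|\bsnu\|_\infty}$ with $C_1=C_1(s,\beta)$. The denominator $\int_R\Psi^2$ is at least a constant times $\lambda(R)$, which settles the case $\bsnu=\boldsymbol0$. Otherwise take $j$ with $\nu_j=\|\bsnu\|_\infty$. Since $\psi_j$ is orthogonal to $V_0$, we may subtract from $g$ its Taylor polynomial of degree $\rho-1$ in the variable $x_j$, taken at the left end of the cell. The remainder is at most $\eta2^{-\beta\nu_j}$ on $R$, and the claim follows.

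In particular the series of groups converges uniformly, and its sum equals $g$ almost everywhere. Give a group of level $\bsnu$ the weight $w=C_1\eta2^{-\beta\|\bsnu\|_\infty}$. By \eqref{eq:inv}, $1+\vartheta\Psi/w$ is a switch density. Choose $\eta$ so small that $C_1\eta(2\rho)^s\sum_{\bsnu}2^{-\beta\|\bsnu\|_\infty}\le\frac12$, and give the remaining weight to the uniform density.
\end{proof}

\begin{theorem}\label{thm:few}
Let $\beta>0$, $\pi\in\cH_\beta$ and $1\le k\le s-1$. There is a transformation $T$ for $\pi$ of the form \eqref{eq:T}, with $2^{k-1}$ branches, such that every point set $\cP$ in $[0,1)^{s+1}$ satisfies
\[
D^*(T(\cP);\pi)\le C\,D(\cP)^{(k+\beta)/(s+\beta)} .
\]
The constant $C$ depends only on $s$, $\beta$ and an upper bound for $\Lambda_\beta(\pi)$.
\end{theorem}

\begin{proof}
Let $\alpha=(k+\beta)/(s+\beta)<1$ and $D=D(\cP)$. We apply Theorem~\ref{thm:mix} to the mixture given by Lemmas~\ref{lem:local} and~\ref{lem:wave}. Let $M=\lceil(2/\beta)\log_2(2/D)\rceil$. Choose the uniform components and those with $\|\bsnu\|_\infty\le M$. Their number is $r=\mathcal{O}(M^s)$, and the others have total weight $\mathcal{O}(2^{-\beta M/2})=\mathcal{O}(D)$. Thus the first two terms in Theorem~\ref{thm:mix}, and the contribution of the uniform components to the third, are $\mathcal{O}(D^\alpha)$.

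It remains to sum $\min\{A_iD,c_i/B_i\}$ over all levels. Each level has a bounded number of components, and by symmetry it suffices to treat $\nu_1\ge\cdots\ge\nu_s$. With $n=\nu_{k+1}$ we have
\[
A_iD=D\,2^{(s-k)n}\prod_{j>k}2^{-|\nu_j-n|}\qquad\mbox{and}\qquad\frac{c_i}{B_i}\le2^{-(k+\beta)n}\prod_{j\le k}2^{-|\nu_j-n|}.
\]
For $\tau\in(0,1)$ we use $\min\{x,y\}\le x^\tau y^{1-\tau}$ and sum the geometric series in the $\nu_j$ with $j\ne k+1$. The levels with a given $n$ then contribute at most a constant, depending on $\tau$, times
\[
D^\tau2^{((s-k)\tau-(k+\beta)(1-\tau))n}=D^\alpha\big(D\,2^{(s+\beta)n}\big)^{\tau-\alpha}.
\]
Take $\tau=(1+\alpha)/2$ if $D2^{(s+\beta)n}\le1$, and $\tau=\alpha/2$ otherwise. In both ranges the sum over $n$ is a geometric series of size $\mathcal{O}(D^\alpha)$.
\end{proof}

\begin{remark}
With $k=\lfloor\log_2\ell\rfloor+1$, Theorem~\ref{thm:few} attains the exponent \eqref{eq:alpha} for every $\ell<2^{s-1}$, using at most $\ell$ branches. For $k=1$ it gives an ordinary change of variables with the exponent $(1+\beta)/(s+\beta)$. This exceeds the exponent $1/s$ of Hlawka and M\"uck for every $\beta>0$, and it tends to $1$ as $\beta\to\infty$.
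\end{remark}

\section{Lower bounds for arbitrary transformations}\label{sec:lower}

In this section we show that the exponents of Section~\ref{sec:hoelder} cannot be improved. We fix $s\ge2$ and $\beta>0$.

\begin{theorem}\label{thm:lower}
There is a density $\pi\in\cH_\beta$ with $\frac12\le\pi\le\frac32$ which has the following property. Let $d\in\NN$, let $\ell<2^{s-1}$, let $T$ be any transformation for $\pi$ on $[0,1)^d$ with $\ell$ branches, and let $\alpha>\alpha_\ell$.
\begin{itemize}
\item[\rm(a)] Let $t=t_d+d-1$. The numbers $2^{\alpha m}D^*(T(\cP);\pi)$, where $m\ge t$ and $\cP$ is a $(t,m,d)$-net in base $2$, are unbounded.
\item[\rm(b)] For each $m\in\NN$ let $\cP_m$ be a scrambled $(0,m,d)$-net in a fixed base $b$. Then the numbers $b^{(1+\alpha)m}\sup_{\bsa}\EE\,e(U_{\bsa};\cP_m)^2$, $m\in\NN$, are unbounded.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:zero}
There is a PDF $\pi$ on $[0,1]^s$ with $\|\pi\|_{(\beta)}<\infty$ such that {\rm(a)} and {\rm(b)} hold for every transformation for $\pi$, with any number of branches, and every $\alpha>(1+\beta)/(s+\beta)$.
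\end{theorem}

\begin{remark}
The nets in (a) have discrepancy $\mathcal{O}(m^{d-1}2^{-m})$. Hence Theorem~\ref{thm:lower} excludes every inequality $D^*(T(\cP);\pi)\le C\,D(\cP)^\alpha$ with $\alpha>\alpha_\ell$. Part (b) shows that the threshold $2^{s-1}$ is not caused by exceptional nets. With fewer branches, the root mean square error of scrambled $(0,m,d)$-nets, taken uniformly over anchored boxes, cannot decay with an exponent larger than $(1+\alpha_\ell)/2<1$.
\end{remark}

The proofs have three steps. A good error bound forces the mixed differences of the counting functions to be small on average. As these functions are integer valued, they then have short descriptions. With fewer than $2^k$ branches, the counting functions which involve only $k$ coordinates determine the mass of every small cube. The final counting argument is of the metric entropy type used by Vitushkin and Kolmogorov for superpositions of smooth functions; see \cite{KT59}.

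\subsection{Mixed differences of the counting functions}

Fix a base $b$. We use the expansions which do not end in an infinite string of digits $b-1$. Let $\bsom\in[0,1)^d$. For a function $U$ on $[0,1)^d$ and $n\in\NN_0$, let $P_{j,n}U(\bsy)$ be the value of $U$ at the point obtained from $\bsy$ by keeping the first $n$ digits of $y_j$ and replacing all its later digits by the digits of $\omega_j$ in the same positions. Put $P_{j,-1}:=0$ and
\[
\Delta_{\bsn}U:=\prod_{j=1}^d(P_{j,n_j}-P_{j,n_j-1})\,U\quad\mbox{for }\bsn\in\NN_0^d .
\]
These are the differences of a Smolyak construction \cite{S63} with random nodes. For fixed $\bsom$, the function $\Delta_{\bsn}U$ is constant on the elementary boxes of shape $\bsn$, and it is integer valued if $U$ is. Expectations involving $\Delta_{\bsn}U$ are taken over independent and uniformly distributed $\bsy$ and $\bsom$. Each of the at most $2^d$ points at which $\Delta_{\bsn}U(\bsy)$ evaluates $U$ is then uniformly distributed.

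\begin{lemma}\label{lem:diff}
Let $T$ be a transformation for a PDF $\pi$, with any number $\ell$ of branches, and let $\alpha>0$. Assume that the numbers in {\rm(a)} are bounded and put $b=2$, or assume that the numbers in {\rm(b)} are bounded. Then there is a constant $C$ such that
\begin{equation}\label{eq:S}
\EE|\Delta_{\bsn}U_{\bsa}|\le C\,b^{-\alpha|\bsn|}\quad\mbox{for all }\bsn\in\NN_0^d\mbox{ and all }\bsa .
\end{equation}
\end{lemma}

\begin{proof}
Write $U=U_{\bsa}$. Since $|\Delta_{\bsn}U|\le2^d\ell$, we may assume that $|\bsn|>d$. All implied constants below are independent of $\bsn$ and $\bsa$.

We begin with (a). Let $\uu=\{j:n_j\ge1\}$. For $\vv\subseteq\uu$ let $F_\vv$ be the map which flips the $n_j$-th binary digit of the $j$-th coordinate for every $j\in\vv$, and put
\[
\delta U(\bsy):=\sum_{\vv\subseteq\uu}(-1)^{|\vv|}U(F_\vv\bsy).
\]
For $j\in\uu$, the arguments produced by $P_{j,n_j}$ and $P_{j,n_j-1}$ either coincide or differ exactly in the $n_j$-th digit. Hence $\Delta_{\bsn}U(\bsy)$ is either $0$ or equal to $(\prod_jP_{j,n_j})(\delta U)(\bsy)$. It follows that $\EE|\Delta_{\bsn}U|\le\|\delta U\|_{L_1}$.

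Let $\cY$ be a $(t_d,|\bsn|-1+t_d,d)$-net in base $2$. For $\bsy\in\cY$ choose $\sigma(\bsy)\in\{\pm1\}$ with $\sigma(\bsy)\delta U(\bsy)=|\delta U(\bsy)|$. Let $\cP^\pm$ consist of the points $F_\vv\bsy$ with $\bsy\in\cY$ and $(-1)^{|\vv|}=\pm\sigma(\bsy)$. Each of these two sets has $2^m$ points, where $m=|\bsn|+t_d+|\uu|-2\ge t$.

We check that they are nets. Let $R$ be an elementary box of shape $\bsn'$ with $|\bsn'|=|\bsn|-1$. Then $n_j'<n_j$ for some $j\in\uu$, and $R$ is invariant under $F_{\{j\}}$. For each $\bsy$, the box $R$ therefore contains as many points $F_\vv\bsy$ with $|\vv|$ even as with $|\vv|$ odd. Each $F_\vv R$ is again an elementary box of shape $\bsn'$. Thus $R$ contains
\[
\frac12\sum_{\vv\subseteq\uu}\#(\cY\cap F_\vv R)=2^{t_d+|\uu|-1}
\]
points of $\cP^+$, and equally many points of $\cP^-$. So both sets are $(t_d+|\uu|-1,m,d)$-nets, and hence $(t,m,d)$-nets. By \eqref{eq:count} and the assumption,
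\[
\frac1{\#\cY}\sum_{\bsy\in\cY}|\delta U(\bsy)|=2^{|\uu|-1}\big(e(U;\cP^+)-e(U;\cP^-)\big)=\mathcal{O}(2^{-\alpha|\bsn|}),
\]
uniformly in $\cY$. Averaging over the scramblings of one such net gives $\|\delta U\|_{L_1}=\mathcal{O}(2^{-\alpha|\bsn|})$.

Now consider (b). If $n_j'<n_j$ for some $j$, then $H_{\bsn'}U$ depends on $y_j$ only through its first $n_j-1$ digits, so that $\Delta_{\bsn}H_{\bsn'}U=0$. Also $\EE(\Delta_{\bsn}V)^2\le4^d\|V\|_{L_2}^2$ for every $V\in L_2$. As $\Delta_{\bsn}U$ is integer valued, \eqref{eq:owen} with $m=|\bsn|-d$ gives
\[
\EE|\Delta_{\bsn}U|\le\EE(\Delta_{\bsn}U)^2\le4^d\sum_{\bsn'\ge\bsn}\|H_{\bsn'}U\|_{L_2}^2\le4^db^m\,\EE\,e(U;\cP_m)^2=\mathcal{O}(b^{-\alpha|\bsn|}).\qedhere
\]
\end{proof}

\subsection{Short descriptions of the counting functions}

Let $1\le k\le s-1$, $\varepsilon\in(0,1)$ and $K\ge2$ be given, with $K$ an integer. Let $\cF$ be the set of all sums of at most $K^{s-k-\varepsilon}$ functions $\pm\one_R$, where the $R\subseteq[0,1)^d$ are elementary boxes in base $b$ of volume at least $K^{-s-\beta}$, and repetitions are allowed. Let $\cG$ be the set of those $\bsa\in\{1/K,2/K,\ldots,1\}^s$ which have at most $k$ components different from $1$. Then $\#\cG\le2^sK^k$. We call a family $(V_{\bsa})_{\bsa\in\cG}$ of elements of $\cF$ a \emph{code}. The number of admissible boxes is bounded by a power of $K$, and hence
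\begin{equation}\label{eq:codes}
\mbox{the number of codes is at most }\exp\big(\mathcal{O}(K^{s-\varepsilon}\log K)\big).
\end{equation}
The set of codes depends only on $b,d,k,\varepsilon$ and $K$. It does not depend on $\pi$ or $T$.

\begin{lemma}\label{lem:code}
Let $1\le k\le s-1$ and assume that \eqref{eq:S} holds with some $\alpha>(k+\beta)/(s+\beta)$. Then there is a rational $\varepsilon\in(0,1)$ such that, for every sufficiently large $K$, some code satisfies
\[
\lambda\big(\{\bsy:V_{\bsa}(\bsy)\ne U_{\bsa}(\bsy)\mbox{ for some }\bsa\in\cG\}\big)\le2^sK^{-\beta-\varepsilon}.
\]
\end{lemma}

\begin{proof}
We may assume that $\alpha<1$. Choose a rational $\varepsilon\in(0,1)$ with $\varepsilon<\alpha(s+\beta)-k-\beta$, and put $M=\lfloor(s+\beta)\log_bK\rfloor$. Fix $\bsa$ and let $U=U_{\bsa}$.

The sum of $\Delta_{\bsn}U$ over $\bsn\in\{0,\ldots,L\}^d$ equals $\prod_jP_{j,L}U$. For $L\to\infty$ this converges to $U$ in $L_1$ with respect to $(\bsy,\bsom)$. Indeed, this is clear for uniformly continuous functions, and it extends to all of $L_1$ because the evaluation point is uniformly distributed. By \eqref{eq:S}, the function $V:=\sum_{|\bsn|\le M}\Delta_{\bsn}U$ therefore satisfies
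\[
\EE|U-V|\le C\sum_{|\bsn|>M}b^{-\alpha|\bsn|}=\mathcal{O}(M^db^{-\alpha M})=o(K^{-k-\beta-\varepsilon}).
\]
For fixed $\bsom$ the function $\Delta_{\bsn}U$ takes an integer value on each elementary box of shape $\bsn$. It is thus a sum of $b^{|\bsn|}\|\Delta_{\bsn}U\|_{L_1}$ functions $\pm\one_R$. The expected number of such terms in $V$ is at most
\[
C\sum_{|\bsn|\le M}b^{(1-\alpha)|\bsn|}=\mathcal{O}(M^db^{(1-\alpha)M})=o(K^{s-k-\varepsilon}).
\]
Both estimates are uniform in $\bsa$. For large $K$, Markov's inequality shows that there is an $\bsom$ for which $V\in\cF$ and $\|U-V\|_{L_1}\le K^{-k-\beta-\varepsilon}$. Let $V_{\bsa}$ be this function. Since $U_{\bsa}-V_{\bsa}$ is integer valued, it vanishes outside a set of measure at most $K^{-k-\beta-\varepsilon}$. Summing over $\bsa\in\cG$ completes the proof.
\end{proof}

\subsection{Construction of the densities}

In both proofs we take $K=2^n$, and by a \emph{cube of order $n$} we mean a product of $s$ $K$-cells. For a cube $Q$ and a smooth function $\phi$ with compact support in $(0,1)^s$, let $\phi_Q$ be the translated and dilated copy of $\phi$ on $Q$, with the same height. If $|\xi_Q|\le1$, then
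\begin{equation}\label{eq:bump}
\Big\|2^{-\beta n}\sum_{Q\text{ of order }n}\xi_Q\phi_Q\Big\|_{(\beta)}\le C(\phi,s,\beta).
\end{equation}
To see this, note that the supports are disjoint, so the derivatives of order $i$ are $\mathcal{O}(2^{(i-\beta)n})$. For the H\"older quotient use $i=\lceil\beta\rceil$ at distances below $2^{-n}$, and $i=\lceil\beta\rceil-1$ at larger distances.

For almost all $\bsy$ the points $T_1(\bsy),\ldots,T_\ell(\bsy)$ lie in $[0,1)^s$. Let $\mathcal{M}(\bsy)$ be the multiset of the $\ell$ cubes of order $n$ which contain them. By inclusion and exclusion, the numbers $U_{\bsa}(\bsy)$ with $\bsa\in\cG$ determine the projections of $\mathcal{M}(\bsy)$, with multiplicities, to all sets of $k$ coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\phi$ with integral zero and with non-zero integral over $[0,\frac12)^s$. Let the $\xi_Q$ be independent uniformly distributed signs, and put
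\[
\pi:=1+c\sum_{n\ge1}n^{-2}2^{-\beta n}\sum_{Q\text{ of order }n-1}\xi_Q\phi_Q .
\]
By \eqref{eq:bump}, for a small constant $c>0$ we have $\pi\in\cH_\beta$ and $\frac12\le\pi\le\frac32$ for every choice of the signs. Let $p$ be the vector of the masses $\int_Q\pi$ of the cubes $Q$ of order $n$.

Fix $b$, $d$, $\ell<2^{s-1}$ and a rational $\varepsilon\in(0,1)$. Let $k=\lfloor\log_2\ell\rfloor+1$, so that $\ell<2^k$ and $k\le s-1$. By Lemma~\ref{lem:trade} in the appendix, a multiset of $\ell$ cubes of order $n$ is determined by its projections to the sets of $k$ coordinates. Hence, for a code and a point $\bsy$, at most one such multiset has exactly $V_{\bsa}(\bsy)$ members in $[\boldsymbol0,\bsa)$ for every $\bsa\in\cG$. Call it $\widetilde{\mathcal{M}}(\bsy)$, and let $\widetilde{\mathcal{M}}(\bsy)$ be empty if there is none. In this way the code defines the vector
\[
\widetilde p(Q):=\frac1\ell\int_{[0,1)^d}\big(\mbox{multiplicity of $Q$ in }\widetilde{\mathcal{M}}(\bsy)\big)\rd\bsy .
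\]
Let $\mathcal{E}_n$ be the event that $\|p-\widetilde p\|_1\le2^{s+1}K^{-\beta-\varepsilon}$ for some code.

To estimate its probability, condition on all signs except those of the $J=(K/2)^s$ cubes of order $n-1$. Changing $h$ of these signs moves $p$ by exactly $c'hn^{-2}K^{-s-\beta}$ in the $\ell_1$-norm, where $c'>0$ is a constant. Any two sign vectors which satisfy the inequality for the same code therefore differ in $\mathcal{O}(n^2K^{s-\varepsilon})$ places. For large $n$ this is at most $J/4$, so that all these sign vectors lie in one Hamming ball of radius $J/4$. By Hoeffding's inequality such a ball has probability at most $\mathrm{e}^{-J/8}$. With \eqref{eq:codes} we obtain
\[
\mathbb{P}(\mathcal{E}_n)\le\exp\big(\mathcal{O}(K^{s-\varepsilon}\log K)-2^{-s-3}K^s\big)
\]
for large $n$, and this is summable. There are only countably many tuples $(b,d,\ell,\varepsilon)$. By the Borel--Cantelli lemma we can fix the signs in such a way that, for every tuple, $\mathcal{E}_n$ occurs for only finitely many $n$.

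Suppose that (a) or (b) fails for this $\pi$, some $T$ and some $\alpha>\alpha_\ell=(k+\beta)/(s+\beta)$. Lemmas~\ref{lem:diff} and~\ref{lem:code} give an $\varepsilon$ and, for all large $n$, a code with $\widetilde{\mathcal{M}}(\bsy)=\mathcal{M}(\bsy)$ outside a set of measure at most $2^sK^{-\beta-\varepsilon}$. Since $T$ is a transformation for $\pi$, the vector $p$ is obtained from $\mathcal{M}$ by the same formula as $\widetilde p$ is from $\widetilde{\mathcal{M}}$. Hence $\|p-\widetilde p\|_1\le2^{s+1}K^{-\beta-\varepsilon}$. So $\mathcal{E}_n$ occurs for all large $n$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
This time choose $\phi\ge0$, not identically zero. Let $\cQ_n$ be the set of cubes of order $n$ contained in the slab $\{1/(n+1)\le x_1<1/n\}$. Their number $J_n$ is asymptotic to $K^s/n^2$. Form $\cS_n\subseteq\cQ_n$ by keeping each cube with probability $1/n$, all choices being independent. Let $\pi$ be the normalization to a PDF of
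\[
\sum_{n\ge1}n^{-2}2^{-\beta n}\sum_{Q\in\cS_n}\phi_Q .
\]
This function is almost surely non-zero, and $\|\pi\|_{(\beta)}<\infty$ by \eqref{eq:bump}. Every cube in $\cS_n$ has the mass $m_n=c\,n^{-2}K^{-s-\beta}$, where $c>0$ is random but does not depend on $n$. The other cubes in $\cQ_n$ have mass zero.

We use codes with $k=1$. Fix $b,d,\ell$ and a rational $\varepsilon\in(0,1)$. The \emph{hull} of a multiset of $\ell$ cubes is the set of all cubes whose $j$-th side, for each $j\in[s]$, is the $j$-th side of some member. The hull has at most $\ell^s$ elements, and it is determined by the one-dimensional projections. A code therefore assigns a hull to each $\bsy$, which we take to be empty if the numbers $V_{\bsa}(\bsy)$ do not come from $\ell$ cubes. Let $\widetilde q(Q)$ be the measure of the set of $\bsy$ whose assigned hull contains $Q$. Let $\widetilde\cS\subseteq\cQ_n$ consist of the $\lfloor J_n/4\rfloor$ cubes with the largest values of $\widetilde q$, ties being broken in a fixed order.

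The set $\widetilde\cS$ depends only on the code. So $\#(\cS_n\setminus\widetilde\cS)$ is a binomial variable with mean at least $3J_n/(4n)$. By Chernoff's inequality it is smaller than $J_n/(2n)$ with probability at most $\exp(-J_n/(24n))$. Likewise $\#\cS_n>2J_n/n$ has probability at most $\exp(-J_n/(3n))$. By \eqref{eq:codes} and the Borel--Cantelli lemma we can fix the sets $\cS_n$ such that, for every tuple $(b,d,\ell,\varepsilon)$ and all large $n$,
\begin{equation}\label{eq:sparse}
\#\cS_n\le\frac{2J_n}n\qquad\mbox{and}\qquad\#(\cS_n\setminus\widetilde\cS)\ge\frac{J_n}{2n}\quad\mbox{for every code.}
\end{equation}

Suppose that (a) or (b) fails for some $T$ and some $\alpha>(1+\beta)/(s+\beta)$. Let $q(Q)$ be the measure of the set of $\bsy$ for which the hull of $\mathcal{M}(\bsy)$ contains $Q$. Then $q(Q)\ge\int_Q\pi=m_n$ for $Q\in\cS_n$. Whether a cube belongs to $\cQ_n$ depends only on its first side. Hence the hull has at most $\ell^{s-1}$ times as many members in $\cQ_n$ as $\mathcal{M}(\bsy)$ has, and
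\[
\sum_{Q\in\cQ_n}q(Q)\le\ell^s\,m_n\,\#\cS_n\le\frac{2\ell^sm_nJ_n}n .
\]
The quantity $m_nJ_n/n$ is of exact order $n^{-5}K^{-\beta}$. For large $n$, Lemmas~\ref{lem:diff} and~\ref{lem:code} give a code with
\[
\|q-\widetilde q\|_1\le2^{s+1}\ell^sK^{-\beta-\varepsilon}=o(m_nJ_n/n).
\]
It follows that only $\mathcal{O}(J_n/n)$ cubes in $\cQ_n$ satisfy $\widetilde q(Q)\ge m_n/2$. For large $n$ all of them belong to $\widetilde\cS$. Every cube in $\cS_n\setminus\widetilde\cS$ then satisfies $q(Q)-\widetilde q(Q)\ge m_n/2$, so that there are only $o(J_n/n)$ such cubes. This contradicts \eqref{eq:sparse}.
\end{proof}

\appendix

\section{Auxiliary results}

\textbf{Multisets with equal projections.} The following lemma is known from the theory of null designs and of contingency tables; see \cite{FP83,K10}. We include the short proof.

\begin{lemma}\label{lem:trade}
Let $X_1,\ldots,X_s$ be finite sets and let $0\le k\le s$. Let $f:X_1\times\cdots\times X_s\to\RR$ be not identically zero. Assume that the sum of $f$ vanishes over every subset obtained by prescribing $k$ of the coordinates. Then $f$ is positive at $2^k$ or more points. In particular, two multisets of fewer than $2^k$ points are equal if they have the same projections, with multiplicities, to all sets of $k$ coordinates.
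\end{lemma}

\begin{proof}
We use induction on $k$. The total sum of $f$ is zero, so $f$ is positive at one point and negative at another. This settles the case $k=0$. If $k\ge1$, take a coordinate in which these two points differ, and restrict $f$ to the two disjoint slices on which this coordinate has the respective values. Each restriction is non-zero and satisfies the assumption with $s-1$ and $k-1$ in place of $s$ and $k$. So each is positive at $2^{k-1}$ or more points. For the last statement, apply the result to the difference of the two multiplicity functions.
\end{proof}

\end{document}
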